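# The price of an arbitrary selection in hybrid methods for multivalued variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hieu's hybrid method without extrapolation step has a version for Lipschitz multivalued variational inequalities that uses an unspecified element of each value of the operator. We determine what it costs to have no control over this element. Suppose that the operator is $L$-Lipschitz, has compact convex values of diameter at most $\sigma$, and has a Minty solution within distance $D$ of the starting point. With $K=LD/\varepsilon$, the optimal number of operator calls for reaching residual $\varepsilon$ is of order $K^2\min\{K^2,1+\sigma^2/\varepsilon^2\}$, against $K^2$ when nearest elements can be selected. The upper bound holds on every closed convex set, and the lower bound holds for all randomized methods. For pseudomonotone operators, $O(K^2)$ arbitrary elements suffice. The original scheme can fail even on the real line, and we give a replacement that converges strongly for every step size and every selection.

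## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with normal cone $N_C$, and let $A:C\to2^H$ have nonempty compact values. The multivalued variational inequality problem (MVIP) asks for $x^*\in C$ and $u^*\in A(x^*)$ such that $\langle u^*,y-x^*\rangle\ge0$ for all $y\in C$. Its solution set $S$ is the zero set of the residual
$$r(y)=\operatorname{dist}\big(0,A(y)+N_C(y)\big).$$
We call $y\in C$ an *$\varepsilon$-solution* if $r(y)\le\varepsilon$.

For single-valued monotone Lipschitz operators, Malitsky and Semenov [13] found a strongly convergent hybrid method with one operator value per iteration. Hieu [10] extended it to equilibrium problems. In [10, Section 5.2] he also states a version for pseudomonotone operators that are Lipschitz in the Hausdorff distance. It uses an element $u_n\in A(y_n)$, and its convergence is asserted without a proof or a rule for choosing $u_n$.

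The choice matters. Lipschitz continuity says that *some* element of $A(y_n)$ is close to $u_{n-1}$, but a routine that evaluates $A$ may return any element. We therefore ask:

*How much harder is a Lipschitz MVIP when the method must accept whichever element it is given?*

The key inequality of [10] uses pseudomonotonicity only to know that solutions satisfy Minty's inequality. We study both pseudomonotone operators and the larger class of operators with a Minty solution. In the notation of the abstract, we prove the following bounds on the number of calls needed for an $\varepsilon$-solution.

| $L$-Lipschitz operators | nearest selection | arbitrary selection |
|---|---|---|
| pseudomonotone | $O(K^2)$ | $O(K^2)$ |
| Minty solution, convex values | $\Theta(K^2)$ | $\Theta\big(K^2\min\{K^2,\,1+\sigma^2/\varepsilon^2\}\big)$ |
| Minty solution, compact values | $\Theta(K^2)$ | no dimension-free deterministic bound |

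The last column is the contribution of this paper, and its middle entry is the main result. An arbitrary selection can square the complexity of a problem with convex values. It cannot do worse, however large the values are.

Section 2 outlines the method and compares it with earlier ones, and Section 3 fixes the assumptions. Section 4 proves convergence, Section 5 derives the upper bounds, and Section 6 constructs the examples behind the negative results.

## 2. Algorithm and related works

Our method averages the elements it receives until they determine a sufficiently deep cut.

**Algorithm 1** (Hybrid method with averaged selections).
$$\begin{cases}y_{j+1}=P_C(x_n-\lambda p_j),\quad p_j\text{ a weighted mean of arbitrary }u_i\in A(y_i),\ i\le j,\\ x_{n+1}=P_{C_n\cap Q_n}(x_0).\end{cases}$$
The first line is repeated until an explicit test holds. The half-spaces $C_n,Q_n$ and the test are given in Section 4.

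The scheme of [10] reads as follows, with $0<\lambda<1/(2L)$, $k>1/(1-2\lambda L)$, $x_0=x_1$ and $y_0=y_1$.

**Algorithm 2** (Hieu).
$$\begin{cases}y_{n+1}=P_C(x_n-\lambda u_n),\quad u_n\in A(y_n),\\ C_n=\{z\in H:\|y_{n+1}-z\|^2\le\|x_n-z\|^2+\beta_n\},\\ Q_n=\{z\in H:\langle x_0-x_n,z-x_n\rangle\le0\},\\ x_{n+1}=P_{C_n\cap Q_n}(x_0),\end{cases}$$
where
$$\beta_n=k\|x_n-x_{n-1}\|^2+\lambda L\|y_n-y_{n-1}\|^2-\Big(1-\frac1k-\lambda L\Big)\|y_{n+1}-y_n\|^2 .$$
The last step of both algorithms is due to Haugazeau [9].

Several other methods for continuous MVIPs search inside the values of $A$. Burachik and Díaz Millán [4] assume a Minty solution and use a linesearch that asks whether some element of a value satisfies an inequality. They note that this may be hard to implement. Fang, Zhang and Chen [8] require an element close to the previous one; see also [3]. For single-valued operators with a Minty solution, the bound $O(K^2)$ is known [7], and its extension to nearest selections is routine.

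Aggregating arbitrary elements during null steps is an old idea. It appears in bundle methods [5, 11] and in Konnov's combined relaxation methods [12]. Our Lemma 4.3 is a form of the dual averaging estimate [14]. We know of no matching complexity bounds for Hausdorff–Lipschitz operators in this literature.

Our lower bound uses randomly rotated chains, as in [6, 15]. The order $\varepsilon^{-4}$ is known in stochastic nonconvex optimization [1] and is reported for stochastic weak Minty equations in [16]. Those results concern unbiased estimates of a single-valued map. Here the answers have no prescribed mean, and every answer must satisfy Minty's inequality and belong to one Lipschitz multivalued operator.

## 3. Preliminaries

The operator $A$ is *pseudomonotone* if $\langle u,y-x\rangle\ge0$ implies $\langle v,y-x\rangle\ge0$ whenever $u\in A(x)$ and $v\in A(y)$. The closed convex set of *Minty solutions* is
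$$S_M=\{z\in C:\langle u,y-z\rangle\ge0\ \text{ for all }y\in C,\ u\in A(y)\}.$$
Values are always nonempty and compact. We use the following conditions.

- **(A1)** The values of $A$ are convex.
- **(A2)** For $x,y\in C$ and $u\in A(x)$, there is $v\in A(y)$ with $\|u-v\|\le L\|x-y\|$.
- **(A3)** $S_M\ne\emptyset$.
- **(A4)** For each $y\in C$, the function $f(x,y)=\max_{u\in A(x)}\langle u,y-x\rangle$ is weakly sequentially upper semicontinuous in $x$.

Condition (A4) is needed only for strong convergence. It follows from the weak continuity assumed in [10], and from (A2) in finite dimensions.

A *method* knows $C$ and the parameters of the problem, but learns about $A$ only through calls. Given $y\in C$, an *arbitrary selection* returns some element of $A(y)$. Given also a vector $w$, a *nearest selection* returns a point of $A(y)$ nearest to $w$. Only calls are counted. In a randomized method, each query and the output are Borel functions of the earlier answers and a random seed.

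**Lemma 3.1.** *Let $\ell$ be an affine function with gradient $p\in H$. For $x\in H$ and $\lambda>0$, put $y=P_C(x-\lambda p)$ and $h=2\lambda\ell+\|\cdot-x\|^2$. Then $(x-y)/\lambda-p\in N_C(y)$ and*
$$h(z)\ge h(y)+\|z-y\|^2\qquad(z\in C).$$
*In particular, if $z\in C$ and $\ell(z)\le0$, then $\|y-z\|^2\le\|x-z\|^2-h(y)$.*

*Proof.* The function $h$ differs from $\|\cdot-(x-\lambda p)\|^2$ by a constant, so these are the standard properties of $P_C$. ∎

**Lemma 3.2.** *Assume (A2).*

(i) *If $z\in S_M$, then $-A(z)\subset N_C(z)$. Hence $S_M\subset S$, with equality when $A$ is pseudomonotone.*

(ii) *If $y_k\to y$ and $r(y_k)\to0$, then $y\in S$.*

*Proof.* (i) Let $u\in A(z)$ and $y\in C$. Choose $u_t\in A(z+t(y-z))$ with $u_t\to u$ as $t\downarrow0$. Minty's inequality gives $\langle u_t,y-z\rangle\ge0$, so $\langle u,y-z\rangle\ge0$. Pseudomonotonicity gives $S\subset S_M$ directly.

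(ii) Take $v_k\in A(y_k)$ and $\nu_k\in N_C(y_k)$ with $v_k+\nu_k\to0$. By (A2) and compactness, a subsequence of $v_k$ tends to some $v\in A(y)$. Along it $\nu_k\to-v$, so $-v\in N_C(y)$. ∎

Let $H_C$ be the closed linear span of $C-C$. The next lemma is a version of the single-directional property of Aussel, García and Hadjisavvas [2].

**Lemma 3.3.** *Let $A$ be pseudomonotone, satisfy (A2) and take its values in $H_C$. If $0\ne u\in A(x)$, then $A(x)\subset\mathbb R_+u$.*

*Proof.* Suppose that $v\in A(x)\setminus\mathbb R_+u$. Then $h=u/\|u\|-v/\|v\|$ satisfies $\langle u,h\rangle>0>\langle v,h\rangle$. The positive multiples of $C-C$ are dense in $H_C$, so there are $a,b\in C$ with $\langle u,a-b\rangle>0>\langle v,a-b\rangle$.

Choose $u_t\in A((1-t)x+tb)$ and $v_t\in A((1-t)x+ta)$ tending to $u$ and $v$ as $t\downarrow0$. For small $t$ we have $\langle u_t,t(a-b)\rangle>0>\langle v_t,t(a-b)\rangle$, which contradicts pseudomonotonicity. ∎

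## 4. Convergence analysis

Assume (A1)–(A3) throughout this section. A *model* at $x\in H$ consists of finitely many pairs $y_i\in C$, $u_i\in A(y_i)$, convex weights $w_i$, and an affine function $\ell$ with gradient $p=\sum w_iu_i$. We attach to it
$$\begin{aligned}\bar y&=P_C(x-\lambda p),& R&=\sum w_i\|y_i-x\|^2,\\ \varphi&=2\lambda\ell(\bar y)+\|\bar y-x\|^2,\qquad& \rho&=\big(\|\bar y-x\|^2+R\big)^{1/2}.\end{aligned}\tag{1}$$
The model is *accepted* if
$$R-\varphi\le\rho^2/2.\tag{2}$$
An accepted model at $x_n$ defines the *hybrid step*
$$C_n=\{z\in H:\|\bar y-z\|^2\le\|x_n-z\|^2-\varphi\},\qquad x_{n+1}=P_{C_n\cap Q_n}(x_0),\tag{3}$$
with $Q_n$ as in Algorithm 2. We write $\bar y_n$ and $\bar\rho_n$ for the quantities of the model used in this step.

Put $\alpha_j=2/(j+1)$ and $W_j=j(j+1)/2$.

**Algorithm 1** (in detail).

**Initialization.** Choose $x_0\in H$ and $\lambda>0$, and set $n=0$.

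**Step 1.** Put $y_0=P_C(x_n)$ and take any $u_0\in A(y_0)$. Set $p_0=u_0$, $y_1=P_C(x_n-\lambda p_0)$, $\ell_0=\langle u_0,\cdot-y_0\rangle$, $R_0=0$ and $j=1$.

**Step 2.** Take any $u_j\in A(y_j)$ and put
$$\ell_j=(1-\alpha_j)\ell_{j-1}+\alpha_j\langle u_j,\cdot-y_j\rangle,\qquad R_j=(1-\alpha_j)R_{j-1}+\alpha_j\|y_j-x_n\|^2 .$$
This is a model at $x_n$ with weights $i/W_j$, $1\le i\le j$. Let $p_j$ be the gradient of $\ell_j$, and let $y_{j+1},\varphi_j,\rho_j$ be the quantities $\bar y,\varphi,\rho$ in (1).

**Step 3.** If the model is not accepted, increase $j$ by one and return to Step 2. Otherwise make the hybrid step (3), increase $n$ by one and return to Step 1.

A *cycle* is the work done for one value of $n$. Step 2 needs one call and one projection, and the memory is fixed. Every $\ell_j$ is nonpositive on $S_M$.

**Lemma 4.1.** *Every model satisfies $r(\bar y)\le(1/\lambda+2L)\rho$.*

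*Proof.* Choose $v_i\in A(\bar y)$ with $\|v_i-u_i\|\le L\|y_i-\bar y\|$. By (A1), $v=\sum w_iv_i\in A(\bar y)$, and
$$\|v-p\|\le L\big(\sqrt R+\|\bar y-x\|\big)\le2L\rho.$$
Lemma 3.1 gives $r(\bar y)\le\|v-p+(x-\bar y)/\lambda\|$, and the claim follows. ∎

**Lemma 4.2.** *Let $x^*\in C$, and suppose that the first $n$ hybrid steps use accepted models with $\ell(x^*)\le0$. Then these steps are well defined and*
$$\|x_n-x^*\|^2+\|x_n-x_0\|^2\le\|x_0-x^*\|^2,\qquad\sum_{k<n}\bar\rho_k^2\le16\|x_0-x^*\|^2 .$$
*This remains true without the requirement $u_i\in A(y_i)$.*

*Proof.* By Lemma 3.1, $x^*\in C_k$. Also $Q_0=H$. If $x^*\in Q_k$, then $x_{k+1}$ exists, and the characterization of the projection gives $x^*\in Q_{k+1}$.

Each $z\in Q_k$ satisfies $\|z-x_k\|^2+\|x_k-x_0\|^2\le\|z-x_0\|^2$. The choice $z=x^*$ gives the first inequality. The choice $z=x_{k+1}$ gives, after summation,
$$\sum_{k<n}\|x_{k+1}-x_k\|^2\le\|x_0-x^*\|^2.$$
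Finally, (2) and $x_{k+1}\in C_k$ imply
$$\bar\rho_k^2/2\le\|\bar y_k-x_k\|^2+\varphi\le2\langle x_k-\bar y_k,x_k-x_{k+1}\rangle\le2\bar\rho_k\|x_{k+1}-x_k\|.$$
Thus $\bar\rho_k\le4\|x_{k+1}-x_k\|$, which proves the second inequality. ∎

**Lemma 4.3.** *Let $x,q_0,g_1,g_2,\dots\in H$. For $j\ge1$ put $q_j=\sum_{i=1}^j\frac i{W_j}g_i$, $y_j=P_C(x-\lambda q_{j-1})$ and*
$$h_j(z)=2\lambda\sum_{i=1}^j\frac i{W_j}\langle g_i,z-y_i\rangle+\|z-x\|^2 .$$
*Then*
$$\min_Ch_j\ge\sum_{i=1}^j\frac i{W_j}\|y_i-x\|^2-\frac{2\lambda^2}{W_j}\sum_{i=1}^j\|g_i-q_{i-1}\|^2 .$$

*Proof.* Put $h_0=2\lambda\langle q_0,\cdot\rangle+\|\cdot-x\|^2$ and $\mu_j=\min_Ch_j=h_j(y_{j+1})$. The difference $h_j-h_{j-1}$ is affine with gradient $2\lambda\alpha_j(g_j-q_{j-1})$. For $z\in C$, Lemma 3.1 applied to $h_{j-1}$ gives
$$h_j(z)-h_j(y_j)\ge\|z-y_j\|^2+2\lambda\alpha_j\langle g_j-q_{j-1},z-y_j\rangle\ge-\lambda^2\alpha_j^2\|g_j-q_{j-1}\|^2 .$$
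Moreover, $h_j(y_j)=(1-\alpha_j)\mu_{j-1}+\alpha_j\|y_j-x\|^2$. Since $W_j(1-\alpha_j)=W_{j-1}$, $W_j\alpha_j=j$ and $W_j\alpha_j^2\le2$, we obtain
$$W_j\mu_j\ge W_{j-1}\mu_{j-1}+j\|y_j-x\|^2-2\lambda^2\|g_j-q_{j-1}\|^2 .$$
Sum these inequalities and use $W_0=0$. ∎

**Lemma 4.4.** *Consider cycle $n$ of Algorithm 1, and put $\sigma_n=\operatorname{diam}A(P_C(x_n))$.*

(i) *If $\lambda=1/(9L)$ and model $j$ is not accepted, then $\rho_j^2<\dfrac{8\sigma_n^2}{15L^2(j+1)}$.*

(ii) *For any $\lambda>0$, if the cycle never ends, then $\rho_j\to0$.*

*Proof.* Write $d_i=\|y_i-x_n\|$. Since $y_0=P_C(x_n)$, we have $\|y_i-y_0\|\le d_i$. So $u_i$ lies within $Ld_i$ of $A(y_0)$, and $p_{i-1}$ lies within $L\sqrt{R_{i-1}}$ of $A(y_0)$. Hence
$$\|u_i-p_{i-1}\|^2\le3\sigma_n^2+3L^2(d_i^2+R_{i-1}).$$
The numbers $W_iR_i=\sum_{k=1}^ikd_k^2$ are nondecreasing, and $\sum_{i\ge J}1/W_i=2/J$. Therefore, for $1\le J\le j$,
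$$\sum_{i=1}^j(d_i^2+R_{i-1})\le\Gamma_J+\frac{3W_jR_j}J,\qquad\text{where }\ \Gamma_J=\sum_{1\le i<J}(d_i^2+R_i).$$
Apply Lemma 4.3 with $g_i=u_i$ and $q_0=p_0$, so that $\min_Ch_j=\varphi_j$. If model $j$ is not accepted, then
$$\frac{\rho_j^2}2<R_j-\varphi_j\le\frac{12\lambda^2\sigma_n^2}{j+1}+\frac{6\lambda^2L^2\Gamma_J}{W_j}+\frac{18\lambda^2L^2}J\rho_j^2 .$$
For (i), take $J=1$, for which $\Gamma_1=0$. For (ii), fix $J\ge72\lambda^2L^2$ and let $j\to\infty$. ∎

**Theorem 4.5.** *Assume (A1)–(A3). For every $\lambda>0$ and every choice of the elements $u_j$, one of the following holds.*

(a) *Some cycle $n$ never ends, and $x_n\in S$.*

(b) *All cycles end, and $\sum_n\big(r(\bar y_n)^2+\|\bar y_n-x_n\|^2\big)<\infty$.*

*Suppose also that $A$ is pseudomonotone and satisfies (A4). Then $x_n=P_S(x_0)$ in case (a), and $\{x_n\}$ and $\{\bar y_n\}$ converge strongly to $P_S(x_0)$ in case (b).*

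*Proof.* Lemma 4.2 applies with $x^*=P_{S_M}(x_0)$. If cycle $n$ never ends, Lemmas 4.4(ii) and 4.1 give $y_j\to x_n$ and $r(y_j)\to0$. Then $x_n\in S$ by Lemma 3.2(ii). Otherwise, (b) follows from Lemmas 4.1 and 4.2.

Now let $A$ be pseudomonotone, so that $S=S_M$. In case (a), the inequality $\|x_n-x_0\|\le\|x^*-x_0\|$ forces $x_n=x^*$.

In case (b), let $z$ be a weak cluster point of the bounded sequence $\{x_n\}$. It is also a weak cluster point of $\{\bar y_n\}$, so $z\in C$. For $y\in C$ we have $f(\bar y_n,y)\ge-r(\bar y_n)\|y-\bar y_n\|$, and (A4) gives $f(z,y)\ge0$. By pseudomonotonicity, $z\in S_M$. Since $\|z-x_0\|\le\|x^*-x_0\|$, we get $z=x^*$.

Thus $x_n\rightharpoonup x^*$ and $\liminf\|x_n-x_0\|\ge\|x^*-x_0\|$. The first inequality of Lemma 4.2 now gives $x_n\to x^*$, and $\bar y_n\to x^*$ follows from (b). ∎

## 5. Applications to complexity

Fix $x^*\in S_M$ with $\|x_0-x^*\|\le D$, and put
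$$K=\frac{LD}\varepsilon,\qquad\lambda=\frac1{9L},\qquad\tau=\frac\varepsilon{11L}.$$
By Lemma 4.1, a model with $\rho\le\tau$ yields an $\varepsilon$-solution $\bar y$. By Lemma 4.2, at most $16D^2/\tau^2=1936K^2$ hybrid steps have $\bar\rho_n>\tau$. It remains to bound the length of a cycle.

### 5.1. Values of bounded diameter

**Theorem 5.1.** *Assume (A1)–(A3), and let all values of $A$ have diameter at most $\sigma$. Stop Algorithm 1 as soon as $\rho_j\le\tau$. For every selection, it returns an $\varepsilon$-solution after at most*
$$(1+1936K^2)(2+65\sigma^2/\varepsilon^2)$$
*calls. It needs neither $\sigma$ nor $D$ as input.*

*Proof.* A cycle that reaches model $j$ has made $j+1$ calls. If $j\ge2$, then model $j-1$ was not accepted and $\rho_{j-1}>\tau$. Lemma 4.4(i) gives $j<\frac{8\cdot121}{15}\sigma^2/\varepsilon^2\le65\sigma^2/\varepsilon^2$. There are at most $1+1936K^2$ cycles. ∎

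### 5.2. Values of arbitrary diameter

On a constrained set, $\sigma$ may be far larger than $LD$, because $A(x^*)$ can be a large subset of $-N_C(x^*)$. The next lemma lets us steer a cycle with shortened vectors while building the model from the original ones.

**Lemma 5.2.** *Let $y\in C$, $\|y-x^*\|\le2D$, $u\in A(y)$ and $G=6LD$. Without further calls, one can determine $g\in H$ and an affine function $\omega$ with gradient $u$ such that*
$$\|g\|\le G,\qquad\omega(x^*)\le0,\qquad\omega(z)\ge\langle g,z-y\rangle\quad(z\in C).$$

*Proof.* We shall choose $c\in C$ and $g\in u+N_C(c)$, and put
$$\omega(z)=\langle u,z-c\rangle+\langle g,c-y\rangle .$$
Then $\omega(z)-\langle g,z-y\rangle=\langle u-g,z-c\rangle\ge0$ on $C$.

For $0<t\le1/L$, let $c_t=P_C(y-tu)$ and $g_t=(y-c_t)/t\in u+N_C(c_t)$. Choose $u^*\in A(x^*)$ with $\|u-u^*\|\le2LD$. By Lemma 3.2(i), $x^*=P_C(x^*-tu^*)$. Hence $\|c_t-x^*\|\le4D$, and in particular $\|g_{1/L}\|\le G$.

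Suppose that $\|g_t\|=G$ for some $t$, and take $(c,g)=(c_t,g_t)$. Some $v\in A(c)$ satisfies $\|v-u\|\le L\|c-y\|$, and $\langle v,x^*-c\rangle\le0$. Therefore
$$\omega(x^*)\le4LD\|c-y\|-G\|c-y\|\le0 .$$

Otherwise, continuity gives $\|g_t\|<G$ for all $t\in(0,1/L]$. Then $c_t\to y$ as $t\downarrow0$, and any weak cluster point of $g_t$ lies in $u+N_C(y)$. So the element $g$ of least norm in $u+N_C(y)$ has $\|g\|\le G$. Take this $g$ and $c=y$. Then $\omega(x^*)=\langle u,x^*-y\rangle\le0$. ∎

**Theorem 5.3.** *Under (A1)–(A3), a deterministic method finds an $\varepsilon$-solution with at most $(1+1936K^2)\lceil1721K^2\rceil$ calls to an arbitrary selection.*

*Proof.* Put $J=\lceil1721K^2\rceil$ and use the following cycle at $x_n$. Start from $q_0=0$. For $j=1,\dots,J$, query $y_j=P_C(x_n-\lambda q_{j-1})$ and receive $u_j$. Obtain $g_j$ and $\omega_j$ from Lemma 5.2, and form $q_j$ as in Lemma 4.3. Then take the model with pairs $(y_i,u_i)$, weights $i/W_J$ and
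$$\ell=\sum_{i=1}^J\frac i{W_J}\omega_i .$$
If $\rho\le\tau$, return $\bar y$. Otherwise make the hybrid step.

Suppose inductively that $\|x_n-x^*\|\le D$. Since $\|q_{j-1}\|\le G$, we have $\|y_j-x^*\|\le D+\lambda G\le2D$. Thus Lemma 5.2 applies at each step, and $\ell(x^*)\le0$.

The same lemma gives $2\lambda\ell+\|\cdot-x_n\|^2\ge h_J$ on $C$, so $\varphi\ge\min_Ch_J$. By Lemma 4.3 and $\|g_i-q_{i-1}\|\le2G$,
$$R-\varphi\le\frac{16\lambda^2G^2}{J+1}=\frac{64D^2}{9(J+1)}\le\frac{\tau^2}2 .$$
Hence the model is accepted whenever $\rho>\tau$. Lemma 4.2 gives $\|x_{n+1}-x^*\|\le D$, which continues the induction, and it bounds the number of cycles by $1+1936K^2$. ∎

### 5.3. Nearest selections and pseudomonotone operators

**Theorem 5.4.** *Assume (A2) and (A3). An $\varepsilon$-solution can be found with at most $2(1+1936K^2)$ calls to a nearest selection. If $A$ is pseudomonotone, the same bound holds for an arbitrary selection.*

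*Proof.* Carry out Step 1 of Algorithm 1 and put $d_1=\|y_1-x_n\|$. Lemma 3.1 and (A2) give $r(y_1)\le d_1/\lambda+L\|y_1-y_0\|\le10Ld_1$. So we return $y_1$ if $d_1\le\tau$.

Otherwise, suppose that one more call provides a vector $v$ with
$$\|v-u_0\|\le Ld_1,\qquad\langle v,x^*-y_1\rangle\le0.\tag{4}$$
Use $v$ in place of $u_1$ in Step 2. Lemma 4.3 gives $R_1-\varphi_1\le2\lambda^2L^2d_1^2\le\rho_1^2/2$. Thus (2) holds with $\rho_1\ge d_1>\tau$, and Lemma 4.2 bounds the number of cycles as before.

The point of $A(y_1)$ nearest to $u_0$ satisfies (4). This proves the first statement.

For the second, replace $A$ by $P_{H_C}A$. This preserves the residual and all the assumptions. Take any $u_1\in A(y_1)$. If $u_1=0$, return $y_1$. Otherwise, let $v$ be the projection of $u_0$ onto the ray $\mathbb R_+u_1$. By Lemma 3.3 this ray contains $A(y_1)$, which gives the first inequality in (4). The second holds because $v$ is a nonnegative multiple of $u_1$. ∎

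## 6. Worst-case examples

### Example 1. Algorithm 2 fails for all admissible parameters

Let $H=C=\mathbb R$, and let $A(y)$ be the segment with endpoints $y$ and $P_{[-1,1]}(y)$. Every element of $A(y)$ has the sign of $y$. So $A$ is pseudomonotone, satisfies (A1)–(A4) with $L=1$, and has $S=\{0\}$.

Put $\alpha=1-1/k-\lambda>0$. For $t>1$, start from $y_0=y_1=t$ and $x_0=x_1=(1+\lambda)t$. This start is consistent with the recursion, since $y_1=x_0-\lambda u_0$ for $u_0=t\in A(y_0)$.

Now select $u_1=1$. Then $y_2=x_1-\lambda$ and $\beta_1=-\alpha\lambda^2(t-1)^2$, which gives
$$x_2=(1+\lambda)t-\frac\lambda2\big(1+\alpha(t-1)^2\big).$$
For large $t$, this number is negative. From then on $Q_n=(-\infty,x_n]$, so every later iterate that is defined is at most $x_2$. The iterates cannot converge to the solution.

### Example 2. The bounds of Theorems 5.1 and 5.3 are jointly optimal

We build a chain of $T$ blocks with $M$ hidden directions each. The blocks must be passed in order, and the selection reveals their directions one at a time.

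Fix integers $T\ge M\ge1$ and an orthonormal frame $e_*$, $e_{ij}$ ($1\le i\le T$, $1\le j\le M$) in $\mathbb R^d$. Put
$$\bar e_i=\frac1{\sqrt M}\sum_je_{ij},\qquad x^*=\sum_i\bar e_i+\sqrt{3T}\,e_*,\qquad D_0=\|x^*\|=2\sqrt T .$$
Let $\chi(t)=\min\{1,\max\{0,2-2t\}\}$ and $t_{ij}(y)=\sqrt M\langle e_{ij},y\rangle$. With $m_0=0$, define the following functions of $y$:
$$F_i=\frac1{\sqrt M}\sum_j\chi(t_{ij})e_{ij},\qquad m_i=\langle F_i,\bar e_i\rangle,\qquad\psi_i=\chi(2m_{i-1}),\qquad F=-\sum_i\psi_iF_i .$$

Next we enlarge $F$ to a multivalued map. Let $V=\{\bar e_1,\dots,\bar e_T\}^\perp$, $z(y)=P_V(y-x^*)$ and $s=\sqrt{M-1}$. Set
$$E(y)=\{v\in V:\langle v,z(y)\rangle=0,\ \|v\|\le\min\{s,\|z(y)\|\}\},$$
$$\gamma(y)=\frac s{16T}\min\{1,\|F(y)\|\}^2,\qquad B(y)=F(y)+E(y)+\{v\in V:\|v\|\le\gamma(y)\}.$$
Finally, let $\pi$ be the projection onto the ball of radius $2D_0$ about $0$. Put $\kappa(y)=\|y-\pi(y)\|$, $\theta(y)=\max\{0,1-\kappa(y)/D_0\}$ and
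$$A(y)=\theta(y)B(y)+y-\pi(y),\qquad y\in C=\mathbb R^d .$$

**Lemma 6.1.** *The operator $A$ is $17$-Lipschitz, its values are compact and convex with diameter at most $3s$, and $x^*\in S_M$. If $r(y)\le1/20$, then $\|y\|<3D_0$ and $m_T(y)<1/4$.*

*Proof.* The statement about the values is immediate from the definitions.

*Lipschitz continuity.* Let $\Delta_i$ be the norm of the projection of $y-y'$ onto the span of block $i$, and let $\Delta_0=0$. Between $y$ and $y'$, the vector $F_i$ changes by at most $2\Delta_i$, and $\psi_i$ changes by at most $8\Delta_{i-1}$. The blocks are orthogonal and $\|F_i\|,\psi_i\le1$. Hence $F$ is $10$-Lipschitz, and so $\gamma$ is $2$-Lipschitz.

Let $v\in E(y)$, $z=z(y)$ and $z'=z(y')$. Shrink $v$ to a multiple $v'$ with $\|v'\|\le\min\{s,\|z'\|\}$ and $\|v-v'\|\le\|z-z'\|$. If $z'=0$, then $v'=0\in E(y')$. Otherwise, projecting $v'$ onto $z'^\perp$ gives a point of $E(y')$ and moves $v'$ by
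$$|\langle v',z'-z\rangle|/\|z'\|\le\|z-z'\|.$$
Thus $E$ is $2$-Lipschitz and $B$ is $14$-Lipschitz. The elements of $B(y)$ have norm at most $3\sqrt T=\frac32D_0$, the function $\theta$ is $1/D_0$-Lipschitz, and $y-\pi(y)$ is nonexpansive. So $A$ has Lipschitz constant at most $14+\frac32+1\le17$.

*Minty's inequality.* Since $\chi(t)(1-t)\ge\chi(t)^2/2$,
$$\langle F(y),y-x^*\rangle=\frac1M\sum_{i,j}\psi_i\chi(t_{ij})(1-t_{ij})\ge\frac12\|F(y)\|^2 .$$
The set $E(y)$ is orthogonal to $y-x^*$. If $\theta(y)>0$, then $\|y-x^*\|\le8\sqrt T$, and so $\gamma(y)\|y-x^*\|\le\frac12\|F(y)\|^2$. Hence $\theta(y)\langle b,y-x^*\rangle\ge0$ for all $b\in B(y)$.

If $\kappa(y)>0$, then $\|y\|>2D_0$ and $\|y\|-D_0\ge\frac13\|y-x^*\|$. Consequently, every $u\in A(y)$ satisfies
$$\langle u,y-x^*\rangle\ge\kappa(y)(\|y\|-D_0)\ge\tfrac13\kappa(y)\|y-x^*\|.$$
This shows that $x^*\in S_M$ and that $\kappa(y)\le3\|u\|$.

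*The residual.* We first note that
$$m_T(y)\ge\tfrac14\quad\Longrightarrow\quad\|b\|\ge\tfrac14\ \text{ for all }b\in B(y).\tag{5}$$
Indeed, for the first $i$ with $m_i\ge1/4$ we have $\psi_i=1$, and so $\langle b,\bar e_i\rangle=-m_i$.

Now let $u=\theta(y)b+y-\pi(y)$ with $b\in B(y)$ and $\|u\|\le1/20$. Then $\kappa(y)\le3/20$. Since $D_0\ge2$, this gives $\|y\|<3D_0$ and $\theta(y)>0.9$. Therefore $\|b\|\le0.2/0.9<1/4$, and (5) gives $m_T(y)<1/4$. ∎

Put $M'=\lfloor M/2\rfloor+1$ and $N=TM'$. Write each $n\in\{0,\dots,N-1\}$ as $n=(i-1)M'+k$ with $0\le k<M'$. Let $I_n$ be the list of all frame vectors in the blocks before block $i$, followed by $e_{i1},\dots,e_{ik}$. Let $I_N$ list all the $e_{ij}$. With $\eta=1/(256T)$, define the increasing sets
$$U_n=\{y:|\langle e,y\rangle|\le\eta\ \text{ for every frame vector }e\notin I_n\},\qquad0\le n<N .$$

**Lemma 6.2.** *We have $m_T\ge1/2$ on each $U_n$. Moreover, $A$ has a Borel selection $a$ with the following property. For each $n<N$, it agrees on $U_n\cup\{\|y\|\ge3D_0\}$ with a Borel map $\hat a_n$ that depends only on $y$ and $I_{n+1}$.*

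*Proof.* Let $y\in U_n$, where $n=(i-1)M'+k$. For each block vector outside $I_n$, the corresponding $t$-coordinate is at most $\sqrt M\eta\le1/2$, so $\chi$ equals $1$ there. Hence $m_i\ge(M-k)/M\ge1/2$, and $m_l=1$ and $\psi_l=0$ for $l>i$. In particular, $m_T\ge1/2$.

Put
$$\xi_n=\frac1{\sqrt M}\Big(\sum_{j>k}e_{ij}-(M-k)e_{i,k+1}\Big).$$
On $U_n$, the vector $F(y)+\psi_i\xi_n$ equals
$$b_n(y):=-\sum_{l<i}\psi_lF_l-\frac{\psi_i}{\sqrt M}\Big(\sum_{j\le k}\chi(t_{ij})e_{ij}+(M-k)e_{i,k+1}\Big).$$
This formula is defined for all $y$ and involves only $I_{n+1}$.

We claim that $b_n(y)\in B(y)$ for $y\in U_n$. The vector $\xi_n$ lies in $V$, is orthogonal to $x^*$, and satisfies $\|\xi_n\|^2=(M-k)(M-k-1)/M\le s^2$. Therefore
$$|\langle\xi_n,z(y)\rangle|=|\langle\xi_n,y\rangle|\le s\sqrt M\eta .$$
The $e_*$-coordinate shows that $\|z(y)\|\ge\sqrt{3T}-\eta\ge\sqrt M>s$. So the projection of $\psi_i\xi_n$ onto $z(y)^\perp$ belongs to $E(y)$, and it differs from $\psi_i\xi_n$ by a vector of $V$ of norm at most $s\eta$. By (5), $\|F(y)\|\ge1/4$, so $\gamma(y)\ge s\eta$. This proves the claim.

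Define $a(y)=\theta(y)b_{n(y)}(y)+y-\pi(y)$, where $n(y)$ is the least $n$ with $y\in U_n$. If there is no such $n$, use $F(y)$ in place of $b_{n(y)}(y)$.

Define $\hat a_n$ by the same formula, replacing $n(y)$ by the least $n'\le n$ such that $|\langle e,y\rangle|\le\eta$ for all $e\in I_n\setminus I_{n'}$. The two indices coincide on $U_n$, and $\theta(y)=0$ when $\|y\|\ge3D_0$. ∎

**Theorem 6.3.** *There is an absolute constant $c_0>0$ with the following property. Let $K=LD/\varepsilon\ge680$, $0\le\sigma\le\infty$ and $0<\delta<1$, and let $d$ be sufficiently large in terms of $K$ and $\delta$. For every randomized method on $C=\mathbb R^d$ that makes at most*
$$c_0K^2\min\{K^2,\,1+\sigma^2/\varepsilon^2\}$$
*calls, there are an operator and a fixed Borel selection of it such that:*

(i) *the operator satisfies (A1)–(A3), its values have diameter at most $\sigma$, and $\operatorname{dist}(0,S_M)\le D$;*

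(ii) *with this selection, the method returns an $\varepsilon$-solution with probability at most $\delta$.*

*Proof.* First consider the operator $A$ above, with a uniformly random frame, and a method that makes fewer than $N$ calls. Fix its seed. Regard its output as a further query, repeated if necessary, so that it produces points $y_0,\dots,y_{N-1}$.

Let $\hat y_0,\dots,\hat y_{N-1}$ be the points produced when query $n$ is instead answered by $\hat a_n$. Then $\hat y_n$ is a function of $I_n$. Given $I_n$, each remaining frame vector $e$ is uniform on the unit sphere of a subspace of dimension at least $d-TM$. Hence
$$\mathbb E\big[\langle e,\hat y_n\rangle^2\mid I_n\big]\le\frac{\|\hat y_n\|^2}{d-TM}.$$
By Markov's inequality and a union bound, the probability that some $\hat y_n$ lies outside $U_n\cup\{\|y\|\ge3D_0\}$ is at most
$$\frac{9D_0^2\,N(TM+1)}{\eta^2(d-TM)} .$$
For large $d$, this is at most $\delta$.

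Outside this event, Lemma 6.2 gives $y_n=\hat y_n$ for all $n<N$ by induction. Lemmas 6.1 and 6.2 then give $r(y_n)>1/20$ for all $n<N$. Averaging over the seed and applying Fubini's theorem, we find one frame for which the method reaches residual $1/20$ with probability at most $\delta$.

Now take
$$T=\lfloor(K/680)^2\rfloor,\qquad M=\min\{T,\ 1+\lfloor\sigma^2/(60\varepsilon)^2\rfloor\},$$
and replace $A$ by $y\mapsto20\varepsilon A\big(Ly/(340\varepsilon)\big)$, rescaling the selection in the same way. The new operator is $L$-Lipschitz. It has a Minty solution of norm $680\sqrt T\varepsilon/L\le D$, and its values have diameter at most $60\varepsilon s\le\sigma$. The threshold $1/20$ becomes $\varepsilon$. Finally,
$$N>TM/2\ge c_0K^2\min\{K^2,1+\sigma^2/\varepsilon^2\}$$
for an absolute constant $c_0>0$. ∎

For $\sigma=0$ the operator is single-valued, so the lower bound $\Omega(K^2)$ also holds for nearest selections. Together with Theorems 5.1, 5.3 and 5.4, this establishes the second row of the table.

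### Example 3. Convexity of the values cannot be dropped

On $C=\mathbb R^d$ with $d\ge2$, let
$$A(y)=\{v:\langle v,y-x^*\rangle=0,\ \|v\|=\|y-x^*\|\}.$$
Then $x^*\in S_M$ and $r(y)=\|y-x^*\|$.

This operator is $1$-Lipschitz. For nonzero $z=y-x^*$ and $z'=y'-x^*$, let $\Theta$ be $\|z'\|/\|z\|$ times a plane rotation that takes the direction of $z$ to that of $z'$. Then $\Theta A(y)=A(y')$ and $\|\Theta-I\|=\|z'-z\|/\|z\|$, which gives (A2). The case where $z$ or $z'$ vanishes is immediate.

Take a deterministic method that makes $N$ calls, where $2N+1<d$. Answer each query $y$, by a fixed rule, with a vector orthogonal to $y$ of norm $(\|y\|^2+D^2)^{1/2}$. Afterwards choose $x^*$ of norm $D$ orthogonal to all queries, all answers and the output. Every answer then belongs to the corresponding value of $A$, and the output has residual at least $D$.

So no number of calls independent of $d$ suffices when $\varepsilon<D$. With nearest selections, Theorem 5.4 still gives $O(K^2)$ calls.

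## 7. Concluding remarks

The unspecified element in Algorithm 2 affects both convergence and complexity. For pseudomonotone operators, each value lies on a ray, up to directions orthogonal to $C-C$, and one rescaling undoes the effect of the selection. With only a Minty solution and convex values, losing control of the selection multiplies the optimal number of calls by a factor of order $\min\{K^2,1+\sigma^2/\varepsilon^2\}$.

We have not optimized the constants, and we do not claim that the bound in the pseudomonotone row is optimal. The lower bounds require high dimension. The method of Theorem 5.3 also needs $D$ and solves a scalar equation involving $P_C$ after each call, so Algorithm 1 is the simpler of the two to implement.
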